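# A Blackwell theorem for process control with multiple assignable causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one observation model is better than another for monitoring a process with several assignable causes. Observations are independent given the path of the process, and out-of-control laws are absolutely continuous with respect to the in-control law. One model *dominates* another if, whatever other data are collected, every control chart for the second is matched by a chart for the first with the same in-control run-length distribution and a stochastically shorter run length under every pattern of faults. For normal mean shifts with known covariance, we prove that standardized shifts $\delta_1,\dots,\delta_N$ dominate $\delta'_1,\dots,\delta'_N$ if and only if $\|\sum w_i\delta_i\|\ge\|\sum w_i\delta_i'\|$ for all $w\ge0$. The same condition is necessary and sufficient for the optimal Bayesian chart of Wang and Lee (2012) to earn at least as much under all costs. For general distributions we characterize dominance by nested families of one-sample tests. We reduce it to a cause-by-cause comparison when the better model has monotone likelihood ratios. For bounded log-likelihood ratios and detectable causes, we find the exact large-sample rate at which one model can replace another.

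## 1. Introduction

A control chart decides when to stop a process that may have gone out of control. Its performance depends on the stopping rule, and also on what is measured and how each assignable cause affects the measurement. Bayesian process control has mainly studied the rule (Calabrese 1995, Makis 2008). For multiple causes, Wang and Lee (2012) proved that the optimal stopping region is convex.

Their numerical study raises a question about the measurement. When two shifts of given sizes pointed in the same direction, the optimal reward was higher and the stopping region smaller than when they pointed in opposite directions. They offered an intuitive explanation but no theorem. The general question is which configurations of causes are easier to control, whatever the costs. It cannot be settled by computation, since the costs vary and the belief space grows with the number of causes.

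The standard tool is the order of Blackwell (1953), which does not explain the observation. The shifts $(1,2)$ are not more informative than $(-1,2)$ in his sense, because the latter separate the two causes better. A Blackwell comparison must respect diagnosis as well as detection.

Weaker orders exist for problems with totally ordered states (Lehmann 1988, Kim 2023). Krishnamurthy (2018, 2019) used them to obtain sufficient conditions in partially observable Markov decision processes. Competing causes have no such ordering. For Wiener disorder with a random drift, Ekström and Vaicenavicius (2019) proved monotonicity under a common rescaling of the drifts and compared the problem with single-drift problems. Renou and Venel (2024) and Li and Liu (2026) compare experiments in other classes of dynamic problems. We know of no necessary and sufficient condition for detection with several causes.

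This paper gives such conditions. The main result, Theorem 2, shows that normal shifts are ordered exactly when the difference of their Gram matrices is copositive. The comparison holds for all charts, including Shewhart, CUSUM and Bayesian charts, and it needs no prior distribution. It proves the observation of Wang and Lee for every number of causes and all costs. It also shows that enlarging a shift can lower the optimal reward.

Several ingredients have precedents. Müller (2001) and Arlotto and Scarsini (2009) linked copositivity to static stochastic orders of normal vectors, and our interpolation is that of Kahane (1985). Functions like our tree functions appear as monotone neural networks in Bakaev et al. (2025). Large-sample Blackwell dominance was characterized by Mu et al. (2021) for two states, and by Farooq et al. (2024) and Haapasalo (2026) for finitely many. Theorem 4 is the counterpart for detection, and its proof does not use their results.

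Section 2 sets up the model and Section 3 characterizes dominance. Section 4 treats normal shifts and Section 5 other distributions. Section 6 gives examples and Section 7 concludes. Proofs are in the Appendix.

## 2. The Model

### 2.1. Sensors and charts

State $0$ is in control and states $1,\dots,N$ are out of control. We take $N\ge2$, since a single cause can be listed twice. A *sensor* is a family $P=(P_0,\dots,P_N)$ of probability measures with $P_i\ll P_0$. Its likelihood ratio vector is $L=(dP_i/dP_0)_{i=1}^N$. A second sensor $Q$, possibly on another sample space, has vector $L'$. We write $P_i\phi=\int\phi\,dP_i$. A *test* is a measurable function $\phi$ with values in $[0,1]$. Its size is $P_0\phi$ and its power against cause $i$ is $P_i\phi$.

A *scheme* assigns a sensor to each sampling epoch $n=1,2,\dots$. A *scenario* is any sequence $x=(x_1,x_2,\dots)$ of states, so faults may persist, change type or disappear. Given $x$, the observations are independent, and $Y_n$ has the law that the $n$th sensor assigns to $x_n$.

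A *chart* is a randomized stopping time $\tau\in\{0,1,\dots,\infty\}$. Equivalently, it is a sequence of tests $\psi_0\le\psi_1\le\cdots$, where $\psi_n(y_1,\dots,y_n)$ is the conditional probability that $\tau\le n$. Its operating characteristic is $F_\tau(n,x)=\Pr_x(\tau\le n)$.

**Definition 1.** A chart $\tau$ *covers* a chart $\tau'$ if
$$F_\tau(n,\mathbf 0)=F_{\tau'}(n,\mathbf 0)\quad\text{and}\quad F_\tau(n,x)\ge F_{\tau'}(n,x)\qquad\text{for all }n,x .$$
We say that $P$ *dominates* $Q$, written $P\succeq Q$, if the following holds. Whenever $Q$ is replaced by $P$ at any set of epochs of any scheme, every chart for the old scheme is covered by a chart for the new one.

A covering chart has the same in-control average run length. For every cause and change epoch $k$, its conditional delay $E[\tau-k\mid\tau\ge k]$ is no larger. Allowing other sensors in the scheme makes the comparison valid when further data are collected.

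### 2.2. The economic criterion

In the model of Wang and Lee (2012), cause $i$ arrives at rate $\lambda_i>0$ and the out-of-control states are absorbing. One sensor is read every $h$ time units. Put $\lambda=\sum\lambda_i$, $\beta=e^{-\lambda h}$ and $p_i=(1-\beta)\lambda_i/\lambda$. The state $X_n$ at epoch $n$ remains at $0$ with probability $\beta$ and moves from $0$ to $i$ with probability $p_i$.

The *costs* are a reward rate $r>0$, a sampling cost $d\ge0$, out-of-control cost rates $c_i>r$, and termination costs $T=(T_0,\dots,T_N)\ge0$. Telescoping the termination cost gives the optimal reward from an initial belief $\Pi$:
$$V_P(\Pi)=-\Pi T+\sup_\tau\sum_{n\ge0}E\big[g(X_n);\,\tau>n\big],\qquad g(0)=a,\quad g(i)=-b_i. \tag{1}$$
Here $b_i=(c_i-r)h+d$, and $a$ equals $(1-\beta)T_0-\sum p_iT_i$ plus terms not involving $T$. Hence, for fixed $h$ and rates, every $a\in\mathbb R$ and $b_1,\dots,b_N>0$ arises from some costs. The stopping region is $\Gamma_P=\{\Pi:V_P(\Pi)=-\Pi T\}$. The in-control belief is $\Pi_0=(1,0,\dots,0)$.

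**Proposition 1.** *If $P\succeq Q$, then $V_P\ge V_Q$ and $\Gamma_P\subseteq\Gamma_Q$ for all costs, rates and sampling intervals.*

The proof uses only that the one-period gain is nonpositive once a fault has occurred. It therefore also covers finite horizons, other laws for the fault time, and transitions among causes, provided the gain keeps this sign.

The next lemma supplies our converses.

**Lemma 1.** *Fix $h$ and the rates, and let $\kappa=1/(1-\beta)$. If $V_P(\Pi_0)\ge V_Q(\Pi_0)$ for all costs, then*
$$P_0(\kappa-w\cdot L)^+\ge Q_0(1-w\cdot L')^+\qquad\text{for all }w\ge0. \tag{2}$$
*If $V_P(\Pi_0)\ge V_Q(\Pi_0)$ for all costs and all rates, then*
$$P_0(1-w\cdot L)^+\ge Q_0(1-w\cdot L')^+\qquad\text{for all }w\ge0. \tag{3}$$

Condition (3) says that $P$ is at least as good as $Q$ for a one-sample test of the in-control state against any mixture of causes.

## 3. Structure of the Dominance Order

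Consider a finite rooted tree. A family of tests $(\psi_v)$ indexed by its vertices is *nested* if $\psi_v\le\psi_u$ whenever $u$ is a child of $v$. Given labels $a_v\in\mathbb R$ and $w_v\in\mathbb R^N_+$, define, starting from the leaves,
$$f_v(z)=\Big(a_v-w_v\cdot z+\sum_{u\text{ child of }v}f_u(z)\Big)^+,\qquad z\in\mathbb R_+^N. \tag{4}$$
We call the function at the root a *tree function*.

**Theorem 1.** *The following are equivalent.*

1. *$P\succeq Q$.*
2. *For every nested family $(\psi_v)$ of tests for $Q$, there is a nested family $(\phi_v)$ of tests for $P$ on the same tree with $P_0\phi_v=Q_0\psi_v$ and $P_i\phi_v\ge Q_i\psi_v$ for all $v,i$.*
3. *$P_0f(L)\ge Q_0f(L')$ for every tree function $f$.*

Thus dominance is a property of a single observation. Blackwell's order asks for the inequality in part 3 for all convex $f$. Tree functions satisfy a stronger condition than convexity. Recall that a matrix is *completely positive* if it is a finite sum of matrices $qq^\top$ with $q\ge0$.

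**Lemma 2.** *Every tree function is a uniform limit of smooth functions that have bounded first and second derivatives and a completely positive Hessian at every point.*

**Remark 1.** Suppose the observations take finitely many values, and let $V_m$ be the $m$-stage value function. In the odds $z_i=\pi_i/\pi_0$, the function $W_m=(V_m+\Pi T)/\pi_0$ satisfies $W_0=0$ and
$$W_{m+1}(z)=\Big(a-b\cdot z+\beta\sum_yP_0(y)\,W_m\big(L(y)\circ(z+p)/\beta\big)\Big)^+,$$
where $\circ$ is the coordinatewise product. So $W_m$ is a tree function, and Lemma 2 strengthens the convexity lemma of Wang and Lee. In particular, $W_m$ is supermodular in the odds.

## 4. Normal Shifts

Let $P_0=\mathcal N(0,I)$ and $P_i=\mathcal N(\delta_i,I)$, and let $Q$ be defined in the same way by shifts $\delta_i'$. The two sensors may have different dimensions. Any known nonsingular covariance matrix common to all states reduces to this case by standardization. Put $K_{ij}=\delta_i\cdot\delta_j$ and $K'_{ij}=\delta'_i\cdot\delta'_j$.

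**Theorem 2 (Comparison of normal shifts).** *The following are equivalent.*

1. *$P\succeq Q$.*
2. *$V_P\ge V_Q$ and $\Gamma_P\subseteq\Gamma_Q$ for all costs, rates and sampling intervals.*
3. *For one fixed sampling interval and one fixed set of rates, $V_P(\Pi_0)\ge V_Q(\Pi_0)$ for all costs.*
4. *$K-K'$ is copositive, that is,*
$$\Big\|\sum_iw_i\delta_i\Big\|\ge\Big\|\sum_iw_i\delta_i'\Big\|\qquad\text{for all }w\ge0. \tag{5}$$

The theorem gives two alternatives. If (5) holds, every chart for $Q$ is covered by a chart for $P$. If (5) fails, then whatever the rates, there are costs under which $Q$ earns strictly more. The usual argument of adding noise needs (5) for all real $w$, which is much more restrictive. For instance, (5) holds whenever $K\ge K'$ entrywise.

**Corollary 1.** *For normal sensors the following hold.*

1. *If the $\delta_i$ are scalars of one sign, then $P\succeq Q$ if and only if $|\delta_i|\ge\|\delta'_i\|$ for all $i$. Hence, among all shifts of given sizes, shifts in a common direction are best.*
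2. *If both sensors are scalar and $\delta$ has a positive and a negative entry, then $P\succeq Q$ if and only if $\delta'=s\delta$ for some $|s|\le1$.*
3. *The sensor in which every cause has the same scalar shift $s\ge0$ dominates $P$ if and only if $s\ge\max_i\|\delta_i\|$. It is dominated by $P$ if and only if $s$ is at most the distance from $0$ to the convex hull of the $\delta_i$.*
4. *Let $u$ be a unit vector with $u\cdot\delta_i\ge\|\delta_i\|\cos\theta$ for all $i$, where $0\le\theta<\pi/2$. Then the scalar sensor with shifts $u\cdot\delta_i/\cos\theta$ dominates $P$.*

Part 3 gives the best single-shift bounds that are valid for all costs. Matched single-cause models have long been used as approximations (Chiu 1976). For scalar shifts, these bounds are discrete-time versions of those of Ekström and Vaicenavicius (2019). Part 4 says that a chart on the single statistic $u\cdot Y$ can cover any multivariate chart, once the sample size is multiplied by $1/\cos^2\theta$.

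**Remark 2.** The comparison is stable, uniformly in $N$ and in the dimensions. Suppose $K\ge K'-\varepsilon$ entrywise. Add to $P$ a coordinate that every cause shifts by $\sqrt\varepsilon$, apply Theorem 2, and then simulate that coordinate by pure noise. This turns any chart $\tau'$ for $Q$ into a chart $\tau$ for $P$ with the same in-control law. The total variation bound for normal laws gives
$$F_\tau(n,x)\ge F_{\tau'}(n,x)-\sqrt{\varepsilon k/(2\pi)},$$
where $k$ counts the out-of-control epochs among the first $n$.

**Remark 3.** Every symmetric matrix is a difference of two Gram matrices. Deciding dominance from rational $K,K'$ is therefore coNP-complete, by Murty and Kabadi (1987).

## 5. General Distributions

Call $P$ *aligned* if there is a real statistic $S$ such that every $L_i$ is a nondecreasing function of $S$. One-sided shifts in a binomial, Poisson or other one-parameter exponential family are aligned.

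**Theorem 3.** *Let $P$ be aligned and $Q$ arbitrary. The following are equivalent.*

1. *$P\succeq Q$.*
2. *$V_P(\Pi_0)\ge V_Q(\Pi_0)$ for all costs and rates.*
3. *For each cause $i$ and each size, the most powerful test of $P_0$ against $P_i$ is at least as powerful as that of $Q_0$ against $Q_i$.*

So the advantage of a common direction does not depend on normality. Among all sensors with given power functions for the individual causes, an aligned one is best.

For the normal and aligned cases, the proofs show that the one-sample condition (3) is equivalent to dominance. This fails in general, as Example 3 shows. An explicit criterion returns when the subgroup taken at each epoch is large. Let $P^n$ be the sensor that takes $n$ independent readings of $P$ at one epoch, and let $e_i$ be the $i$th unit vector. Define
$$\Lambda_P(t)=\log P_0\prod_iL_i^{t_i},\qquad \mathcal A=\{t\le0:\ t\ne0\}\cup\{se_i:\ s>0,\ s\ne1,\ 1\le i\le N\}.$$

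**Theorem 4 (Exchange rate).** *Suppose all log-likelihood ratios of $P$ and $Q$ are bounded and $Q_i\neq Q_0$ for every $i\ge1$. Let*
$$\rho=\inf_{t\in\mathcal A}\frac{\Lambda_P(t)}{\Lambda_Q(t)} .$$

1. *If $V_{P^n}(\Pi_0)\ge V_{Q^m}(\Pi_0)$ for all costs and rates, then $m/n\le\rho$. In particular, this holds if $P^n\succeq Q^m$.*
2. *If $0<\rho'<\rho$, then $P^n\succeq Q^{\lfloor\rho'n\rfloor}$ for all sufficiently large $n$.*

One reading of $P$ is thus worth $\rho$ readings of $Q$, for economic performance and for covering alike. The points $se_i$ measure how well each cause is detected separately. The points $t\le0$ measure how well all causes are ruled out together. The corresponding criterion for Blackwell's order (Farooq et al. 2024) also involves divergences between causes, and these play no role here.

## 6. Examples

**Example 1.** Wang and Lee compare the scalar normal shifts $(1,1.5,2)$, $(-1,1.5,2)$ and $(0.5,0.75,1)$. By Corollary 1, the first dominates the other two, so its stopping region is the smallest for all costs and rates. Neither of the other two dominates the other. Their rewards are ranked one way for some costs and the opposite way for others.

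**Example 2.** The shifts $(-1,3)$ do not dominate $(-1,2)$, since (5) fails at $w=(3,1)$. For some costs, enlarging the second shift strictly lowers the optimal reward. Intuitively, a large positive observation rules out the first cause, but it is less reassuring when the second cause explains it better. The costs needed for the reversal may be extreme.

**Example 3.** Consider the following sensors, with probabilities in units of $1/50$.

| State | $P$ on $\{1,2,3,4,5\}$ | $Q$ on $\{1,2,3\}$ |
|---|---|---|
| 0 | 10, 10, 10, 10, 10 | 20, 10, 20 |
| 1 | 11, 15, 5, 9, 10 | 26, 8, 16 |
| 2 | 9, 15, 5, 11, 10 | 24, 12, 14 |

Both likelihood ratios of $Q$ are nonincreasing, so the only nontrivial sets of the form $\{w\cdot L'\ge1\}$ are $\{1\}$ and $\{1,2\}$. Their sizes and powers equal those of the sets $\{1,2\}$ and $\{2,4,5\}$ under $P$. Hence (3) holds.

By the Neyman–Pearson lemma, $\{1,2\}$ is the only test for $P$ of size $20/50$ with power at least $26/50$ against cause 1. Likewise, $\{2,4,5\}$ is the only one of size $30/50$ with power at least $36/50$ against cause 2. These two sets are not nested, so $P$ does not dominate $Q$.

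## 7. Conclusions

We have identified the order on observation models under which one can replace another in every control chart. For normal mean shifts it is copositivity of the difference of the Gram matrices, and it coincides with the ordering of optimal Bayesian rewards over all costs.

The results have limits. The covering chart is shown to exist but is not given in closed form. Sampling epochs are fixed. Lorden's criterion, which conditions on the worst pre-change data, is not determined by operating characteristics and is not covered. For general sensors at a fixed sample size, we do not know whether ordered rewards imply dominance.

## Appendix. Proofs of Lemmas and Theorems

### A. Proof of Proposition 1

Let $\tau$ cover $\tau'$, and condition each term of (1) on the path $X$. If $X_n=0$, then $X_1=\dots=X_n=0$, and both charts have the same probability of running past $n$. Otherwise $g(X_n)<0$, and that probability is no larger for $\tau$. The positive parts are summable, so $V_P\ge V_Q$. Since $V_Q(\Pi)\ge-\Pi T$, it follows that $\Gamma_P\subseteq\Gamma_Q$. ∎

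### B. Proof of Lemma 1

By continuity we may take all $w_i>0$. Choose costs with $a=1/\beta$ and $b_i=w_i/p_i$, and consider a chart $(\psi_n)$ for $P$ started at $\Pi_0$.

The term $n=0$ of (1) is at most $a$. The term $n=1$ equals $P_0[(1-\psi_1)(1-w\cdot L)]$. The remaining terms sum to at most
$$\sum_{n\ge2}a\beta^nP_0(1-\psi_1)=(\kappa-1)P_0(1-\psi_1).$$
Hence $V_P(\Pi_0)+T_0\le a+P_0(\kappa-w\cdot L)^+$.

For $Q$, the chart $\psi_0=0$, $\psi_1=\mathbf 1\{w\cdot L'\ge1\}$, $\psi_2=1$ gives $V_Q(\Pi_0)+T_0\ge a+Q_0(1-w\cdot L')^+$. This proves (2). Letting $\lambda\to\infty$ gives (3). ∎

### C. Proof of Theorem 1

**2 ⇔ 3.** Induction from the leaves shows that
$$f(z)=\max\sum_v(1-\theta_v)(a_v-w_v\cdot z),$$
where the maximum is over numbers $\theta_v\in[0,1]$ that are nondecreasing away from the root. It is attained at one of finitely many $0$–$1$ vectors, so a maximizer can be chosen measurably in $z$. Therefore
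$$P_0f(L)=\max_{(\phi_v)\text{ nested}}\ \sum_v\Big[a_vP_0(1-\phi_v)-\sum_{i\ge1}w_{v,i}P_i(1-\phi_v)\Big], \tag{6}$$
and similarly for $Q$. Thus 2 implies 3.

Conversely, let $Z$ be the set of arrays $(\zeta_{v,i})$ such that some nested family satisfies $\zeta_{v,0}=P_0(1-\phi_v)$ and $\zeta_{v,i}\ge P_i(1-\phi_v)$ for all $v$ and $i\ge1$. This set is convex. It is closed because the nested families are weak\* compact in $L^\infty(P_0)$.

If 2 fails for $(\psi_v)$, the array $(Q_i(1-\psi_v))$ lies outside $Z$. Some functional $\sum_v[a_v\zeta_{v,0}-\sum_{i\ge1}w_{v,i}\zeta_{v,i}]$ is then strictly larger at this array than its supremum over $Z$. Finiteness of the supremum forces $w_v\ge0$. By (6), statement 3 fails.

**2 ⇒ 1.** For a fixed scheme, $F_\tau(n,x)$ is the integral of $\psi_n$ against a product of likelihood ratios under the in-control law. Charts, taken modulo null sets, form a closed subset of a product of weak\* compact balls. So the set of operating characteristics is compact under pointwise convergence.

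First replace $Q$ by $P$ at one epoch $k$, and fix a horizon $H\ge k$. Suppose $\psi_0,\dots,\psi_H$ depend on each $y_j$ with $j\ne k$ only through a finite partition. Fix the cells of $y_1,\dots,y_{k-1}$, so that $\psi_{k-1}$ is a constant $\theta$. If $\theta=1$, all later tests equal $1$ and we keep them. Otherwise consider the functions
$$y_k\mapsto(\psi_n-\theta)/(1-\theta),$$
indexed by $k\le n\le H$ and the cells of $y_{k+1},\dots,y_n$. They form a nested family on a finite tree. Replace them by the family $(\phi_v)$ from statement 2, and use $\theta+(1-\theta)\phi_v$ as the new tests. Keep the tests before epoch $k$, and raise no new alarms after $H$. Integrating first over $y_k$ shows that the new chart satisfies the covering relations for all $n\le H$.

For a general chart, take conditional expectations under the in-control law, given $y_k$ and increasing finite partitions of the other coordinates. These are again charts. Each $\psi_n$ is measurable with respect to a product of countably generated σ-fields. The partitions can therefore be chosen so that, by martingale convergence, the conditional expectations converge to $\psi_0,\dots,\psi_H$ almost surely. The operating characteristics converge as well, and compactness gives a chart that covers the original one up to $H$.

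Apply this successively at each replaced epoch $k\le H$. The result is a chart for the new scheme that covers the original up to $H$. A cluster point as $H\to\infty$ covers it for all $n$.

**1 ⇒ 2.** Any finite rooted tree embeds in a complete binary tree, preserving the root and ancestry. Give each added vertex the test of its nearest original ancestor. We may thus assume that $v$ ranges over the strings in $\{1,2\}$ of length at most $H$.

Use $Q$ at epoch 1. At later epochs use a sensor on $\{1,2\}$ that is uniform in control, shows $1$ under cause 1, and shows $2$ under the other causes. Define a chart by $\psi_0=0$ and $\psi_{1+|v|}(y_1,v)=\psi_v(y_1)$, with no later alarms. Replace $Q$ by $P$ at epoch 1, take a covering chart $(\phi_n)$, and set $\phi_v(y_1)=\phi_{1+|v|}(y_1,v)$. This family is nested.

A scenario beginning with $(i,v)$ gives $P_i\phi_v\ge Q_i\psi_v$ for every $i=0,\dots,N$. The in-control condition says that $P_0\phi_v$ and $Q_0\psi_v$ have the same average over the strings of each length. Hence they are equal for every $v$. ∎

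### D. Proof of Lemma 2

In (4), replace the positive part by $\sigma(t)=\varepsilon\log(1+e^{t/\varepsilon})$. Both functions are 1-Lipschitz and they differ by at most $\varepsilon\log2$. So the modified functions converge uniformly as $\varepsilon\to0$.

Write $f_v=\sigma(h_v)$, where $h_v=a_v-w_v\cdot z+\sum_uf_u$. Then
$$\nabla f_v=\sigma'(h_v)\nabla h_v,\qquad \nabla^2f_v=\sigma''(h_v)\nabla h_v\nabla h_v^\top+\sigma'(h_v)\sum_u\nabla^2f_u .$$
The functions $\sigma'$ and $\sigma''$ are bounded and nonnegative. By induction from the leaves, $\nabla h_v\le0$, these derivatives are bounded, and $\nabla^2f_v$ is completely positive. ∎

### E. Proof of Theorem 2

Proposition 1 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate.

**3 ⇒ 4.** For $t$ and $z$ with positive entries, put $|t|=\sum t_i$. A change of variables gives
$$\int_{\mathbb R^N_+}(\kappa-w\cdot z)^+\prod_iw_i^{t_i-1}\,dw=C_t\,\kappa^{1+|t|}\prod_iz_i^{-t_i},\qquad 0<C_t<\infty. \tag{7}$$
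Integrating (2) in this way yields
$$\Lambda_P(-t)+(1+|t|)\log\kappa\ge\Lambda_Q(-t). \tag{8}$$
For normal shifts, $\Lambda_P(-t)=\frac12t^\top Kt+\frac12\sum_it_iK_{ii}$. Replace $t$ by $st$, divide by $s^2$ and let $s\to\infty$. We obtain $t^\top(K-K')t\ge0$ for positive $t$, and hence for all $t\ge0$.

**4 ⇒ 1.** By Theorem 1 and Lemma 2, it suffices to show $P_0f(L)\ge Q_0f(L')$ for smooth $f$ with bounded first and second derivatives and completely positive Hessian. Let $Z\sim\mathcal N(0,K)$ and $Z'\sim\mathcal N(0,K')$ be independent, and put
$$U_i(s)=\exp\Big(\sqrt s\,Z_i+\sqrt{1-s}\,Z_i'-\tfrac12\big(sK_{ii}+(1-s)K'_{ii}\big)\Big).$$
Then $U(1)$ and $U(0)$ have the in-control laws of $L$ and $L'$. Let $\Delta=K-K'$. For $0<s<1$, Gaussian integration by parts gives
$$\frac{d}{ds}Ef(U)=\frac12\sum_{i,j}\Delta_{ij}E\big[U_iU_j\,\partial_{ij}f(U)+\mathbf 1_{i=j}U_i\,\partial_if(U)\big]-\frac12\sum_i\Delta_{ii}E\big[U_i\,\partial_if(U)\big].$$
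The bounded derivatives and lognormal moments justify the calculation. The first-derivative terms cancel. Write $\nabla^2f(U)=\sum_kq_kq_k^\top$ with $q_k\ge0$. The remaining integrand is
$$\tfrac12\sum_k(U\circ q_k)^\top\Delta\,(U\circ q_k),$$
which is nonnegative because $\Delta$ is copositive. So $Ef(U(1))\ge Ef(U(0))$. ∎

### F. Proof of Corollary 1

In part 1, necessity follows from (5) with $w=e_i$, and sufficiency from the triangle inequality. Part 4 is a case of part 1.

In part 2, the hyperplane $w\cdot\delta=0$ meets the open positive orthant. By (5), $w\cdot\delta'$ vanishes on a relatively open subset of that hyperplane. Thus $\delta'=s\delta$, and (5) then holds exactly when $|s|\le1$.

In part 3, normalize $\sum w_i=1$. Condition (5) compares $s$ with the largest or the smallest norm on the convex hull of the $\delta_i$. ∎

### G. Proof of Theorem 3

Let $\phi_\alpha$ be the test of size $\alpha$ that rejects for large $S$, randomizing at the threshold. These tests increase with $\alpha$, and each is most powerful against every cause. Under statement 3, the choice $\phi_v=\phi_{Q_0\psi_v}$ satisfies part 2 of Theorem 1. So 3 ⇒ 1, and Proposition 1 gives 1 ⇒ 2.

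Under statement 2, condition (3) gives $P_0(t-L_i)^+\ge Q_0(t-L_i')^+$ for all $t\ge0$. Let $\psi$ be a test for $Q$ of size $\alpha\in(0,1)$, the other sizes being trivial. Let $t$ be the threshold on $L_i$ that corresponds to $\phi_\alpha$. Then
$$t(1-\alpha)-P_i(1-\phi_\alpha)=P_0(t-L_i)^+\ge Q_0(t-L'_i)^+\ge t(1-\alpha)-Q_i(1-\psi).$$
Hence $P_i\phi_\alpha\ge Q_i\psi$. ∎

### H. Proof of Theorem 4

Write $\mathbf P=P^n$ and $\mathbf Q=Q^m$, with likelihood ratio vectors $\ell$ and $\ell'$. Let $M$ bound all $|\log L_i|$ and $|\log L_i'|$. By Jensen's inequality, $\Lambda_Q$ is negative at $se_i$ for $0<s<1$ and positive on the rest of $\mathcal A$. The function $\Lambda_P$ has weakly the same signs.

**Part 1.** Lemma 1 gives (3) for $\mathbf P$ and $\mathbf Q$. By (7) with $\kappa=1$ and continuity, $n\Lambda_P(t)\ge m\Lambda_Q(t)$ for $t\le0$. Taking $w$ proportional to $e_i$ shows that $\ell_i$ exceeds $\ell_i'$ in the convex order, since both have mean one. Now $z^s$ is convex for $s>1$ and concave for $0<s<1$. So $n|\Lambda_P|\ge m|\Lambda_Q|$ throughout $\mathcal A$.

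**Part 2.** Put $m=\lfloor\rho'n\rfloor$ and choose $\varepsilon>0$ with $(1+\varepsilon)\rho'\le\rho$. Then
$$n|\Lambda_P(t)|\ge(1+\varepsilon)m|\Lambda_Q(t)|\qquad(t\in\mathcal A). \tag{9}$$
We will construct an order-preserving map $\psi\mapsto\psi^*$ from tests for $\mathbf Q$ to tests for $\mathbf P$ that keeps the size and loses no power. Theorem 1 then finishes the proof. Two estimates are needed.

**Lemma 3.** *Let $\xi,\xi'$ be random vectors in $[-M,M]^k$ with cumulant generating functions $\Lambda,\Lambda'$. Suppose $E\xi_j'\ge\mu>0$ for all $j$, and $\Lambda(t)\ge(1+\varepsilon)\rho'\Lambda'(t)$ for all $t\ge0$. Let $S_n$ and $S_m'$ be sums of independent copies of $\xi$ and $\xi'$. Then there are $c>0$ and $\eta\in(0,1)$ such that, uniformly in $u\in\mathbb R^k$,*
$$\Pr(S_n\ge u+cn\mathbf 1)\ge(1-o(1))\Pr(S'_m\ge u)^{1-\eta}.$$

*Proof.* Let $q=\Pr(S'_m\ge u)$, which we may assume positive. Then $u\le mM\mathbf 1$. For $t\ge0$, Chernoff's bound gives $t\cdot u-m\Lambda'(t)\le\log(1/q)$, and Jensen's inequality gives $\Lambda'(t)\ge\mu|t|$.

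Take $\eta=\min\{1/2,\varepsilon\mu/(4M)\}$ and $c=\varepsilon\rho'\mu/16$, so that $cn\le\varepsilon m\mu/8$ for large $n$. Put $v=u+2cn\mathbf 1$ and $G(t)=t\cdot v-n\Lambda(t)$. For $t\ge0$,
$$\begin{aligned}G(t)&\le(1-\eta)\big(t\cdot u-m\Lambda'(t)\big)+|t|\,(\eta mM+2cn-\varepsilon m\mu)\\&\le(1-\eta)\log(1/q)-cn|t|.\end{aligned}$$
So $G$ has a maximizer $t^*$ on $\mathbb R^k_+$. The first-order conditions show that $z=n\nabla\Lambda(t^*)$ satisfies $z\ge v$ and $t^*\cdot z=t^*\cdot v$.

Under the exponential tilt by $t^*$, the sum $S_n$ has mean $z$. By Chebyshev's inequality, the event $\|S_n-z\|_\infty\le cn$ has tilted probability at least $1-kM^2/(c^2n)$. On this event, $S_n\ge u+cn\mathbf 1$ and
$$t^*\cdot S_n-n\Lambda(t^*)\le G(t^*)+cn|t^*|\le(1-\eta)\log(1/q).$$
Undoing the tilt proves the claim. ∎

Let $\phi_{i,s}$ be the Neyman–Pearson test of $\mathbf P_0$ against $\mathbf P_i$ of size $s$, with constant randomization at the threshold. It is nondecreasing in $s$.

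**Lemma 4.** *Fix $i$. There is $\theta>1$ such that the following hold for all large $n$ and every test $\psi$ for $\mathbf Q$, where $\alpha=\mathbf Q_0\psi$ and $\omega=\mathbf Q_i\psi$.*

*(a) If $\omega\le1/2$, then $\mathbf P_i\phi_{i,\alpha/N}\ge\theta\omega$.*

*(b) If $\alpha\le1/2\le\omega$, then $1-\mathbf P_i\phi_{i,\alpha/N}\le(1-\omega)/2$.*

*Proof.* (a) Assume $\omega>0$, and choose $u$ with
$$\mathbf Q_i(\log\ell_i'>u)\le(1-1/n)\omega\le\mathbf Q_i(\log\ell'_i\ge u).$$
Then $\alpha\ge e^{-u}\mathbf Q_i(\psi;\log\ell_i'\le u)\ge e^{-u}\omega/n$.

Apply Lemma 3 to $\log L_i$ under $P_i$ and $\log L_i'$ under $Q_i$. Their cumulant generating functions are $\Lambda_P((1+t)e_i)$ and $\Lambda_Q((1+t)e_i)$. With $\theta=2^{\eta/2}$, we obtain
$$\mathbf P_i(\log\ell_i\ge u+cn)\ge(1-o(1))\,\omega^{1-\eta}\ge\theta\omega .$$
A multiple of the indicator of this event is a test with power $\theta\omega$. Its size is at most $\theta\omega e^{-u-cn}\le\theta ne^{-cn}\alpha\le\alpha/N$.

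(b) Put $\gamma=1-\omega$. Both $\alpha$ and $\gamma$ are positive, because $\mathbf Q_0$ and $\mathbf Q_i$ are equivalent. Let $\Phi(s)=\Lambda_Q(se_i)$, and let $\mathbf Q^{(s)}$ have density $(\ell'_i)^se^{-m\Phi(s)}$ with respect to $\mathbf Q_0$. By continuity, some $s\in[0,1]$ satisfies $\mathbf Q^{(s)}\psi=1/2$.

Under $\mathbf Q^{(s)}$, we have $|\log\ell_i'-m\Phi'(s)|\le2M\sqrt m$ with probability at least $3/4$. Changing measure gives
$$\alpha\ge\tfrac14e^{m[\Phi(s)-s\Phi'(s)]-2M\sqrt m},\qquad\gamma\ge\tfrac14e^{m[\Phi(s)+(1-s)\Phi'(s)]-2M\sqrt m}.$$
Since $\Phi''\le M^2$, it follows that for every $\sigma\in(0,1)$,
$$\alpha^{1-\sigma}\gamma^\sigma\ge\tfrac14\exp\big(m[\Phi(\sigma)-M^2(\sigma-s)^2/2]-2M\sqrt m\big).$$
Consider the test $\chi=\mathbf 1\{\ell_i>\gamma/\alpha\}$. Using (9),
$$\begin{aligned}\frac{\mathbf P_0\chi}{\alpha}+\frac{\mathbf P_i(1-\chi)}{\gamma}&=\mathbf P_0\min\Big(\frac1\alpha,\frac{\ell_i}\gamma\Big)\le\frac{e^{n\Lambda_P(\sigma e_i)}}{\alpha^{1-\sigma}\gamma^\sigma}\\&\le4\exp\big(m[\varepsilon\Phi(\sigma)+M^2(\sigma-s)^2/2]+2M\sqrt m\big).\end{aligned}$$
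Let $\sigma$ be the point of $[\zeta,1-\zeta]$ nearest to $s$. Convexity and $\Phi(0)=\Phi(1)=0$ give $\Phi(\sigma)\le2\zeta\Phi(1/2)<0$. The last bracket is therefore at most $2\varepsilon\zeta\Phi(1/2)+M^2\zeta^2/2$, which is negative for a small fixed $\zeta$.

The bound tends to zero uniformly in $\psi$. Once it is below $1/N$, the test $\chi$ has size at most $\alpha/N$ and misses with probability at most $\gamma/2$. ∎

**The reserve.** Some outcomes of $\mathbf Q$ rule out a cause unusually strongly. We set aside outcomes of $\mathbf P$ to match them. Let $k_j=-Q_0\log L_j'>0$ and $z_j=e^{-(1+\varepsilon/2)mk_j}$, and put
$$B=\{\ell'_j<z_j\text{ for some }j\}.$$
Letting $t\to0$ along $-e_j$ in (9) gives $-nP_0\log L_j\ge(1+\varepsilon)mk_j$. By Hoeffding's inequality, for some $c'>0$ and all large $n$,
$$\mathbf Q_0(B)\le e^{-c'n},\qquad\mathbf P_0(\ell_j>z_j)<\frac1{2N}\quad\text{for all }j. \tag{10}$$

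Split $B$ into the cells $B_u=B\cap\{\lfloor-\log\ell'\rfloor=u\}$, $u\in\mathbb Z^N$, and discard null cells. At most $(2mM+2)^N$ remain. Apply Lemma 3 to $-\log L$ under $P_0$ and $-\log L'$ under $Q_0$. For large $n$, the sets $D_u=\{-\log\ell\ge u+cn\mathbf 1\}$ satisfy $\mathbf P_0(D_u)\ge\frac12\mathbf Q_0(B_u)^{1-\eta}$. Define
$$R_\psi=\sum_u\frac{\mathbf Q_0\big((1-\psi)\mathbf 1_{B_u}\big)}{\mathbf P_0(D_u)}\,\mathbf 1_{D_u}.$$
This function is nonincreasing in $\psi$, and
$$0\le R_\psi\le\bar R:=2(2mM+2)^Ne^{-\eta c'n}\to0.$$
On $D_u$ we have $\ell_i\le e^{-u_i-cn}$, while on $B_u$ we have $\ell'_i>e^{-u_i-1}$. Hence, for large $n$ and $i\ge1$,
$$\mathbf P_0R_\psi=\mathbf Q_0\big((1-\psi)\mathbf 1_B\big),\qquad\mathbf P_iR_\psi\le\tfrac12\mathbf Q_i\big((1-\psi)\mathbf 1_B\big). \tag{11}$$

**The map.** Let $\chi_s=\max_i\phi_{i,s}$ and $H_\psi(s)=\mathbf P_0\big(\chi_s(1-R_\psi)\big)$. The function $H_\psi$ is continuous and nondecreasing. It starts at $0$ and, by (11), ends at $1-\mathbf P_0R_\psi\ge\mathbf Q_0\psi$. Let $s(\psi)$ be the least $s$ with $H_\psi(s)=\mathbf Q_0\psi$, and set
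$$\psi^*=\chi_{s(\psi)}\,(1-R_\psi).$$
This test has size $\alpha=\mathbf Q_0\psi$. Since $H_\psi(s)\le Ns$, we have $s(\psi)\ge\alpha/N$.

Suppose $\psi\le\tilde\psi$ and $s<s(\psi)$. By (11),
$$H_{\tilde\psi}(s)\le H_\psi(s)+\mathbf P_0(R_\psi-R_{\tilde\psi})<\mathbf Q_0\psi+\mathbf Q_0(\tilde\psi-\psi)=\mathbf Q_0\tilde\psi .$$
So $s(\tilde\psi)\ge s(\psi)$, and therefore $\psi^*\le\tilde\psi^*$.

**The power.** Fix $i\ge1$ and let $\omega=\mathbf Q_i\psi$. Write
$$1-\psi^*=R_\psi+J,\qquad J=(1-\chi_{s(\psi)})(1-R_\psi).$$
There are three cases.

- If $\omega\le1/2$, Lemma 4(a) gives $\mathbf P_i\psi^*\ge(1-\bar R)\theta\omega\ge\omega$ for large $n$.
- If $\alpha\le1/2\le\omega$, Lemma 4(b) and (11) bound each of $\mathbf P_iJ$ and $\mathbf P_iR_\psi$ by $(1-\omega)/2$. So $\mathbf P_i\psi^*\ge\omega$.
- If $\alpha\ge1/2$, then $s(\psi)\ge1/(2N)$. By (10), $J$ vanishes almost surely on $\{\ell_i>z_i\}$. By (11), $\mathbf P_0J=\mathbf Q_0((1-\psi)\mathbf 1_{B^c})$. Since $\ell_i'\ge z_i$ on $B^c$,
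$$\mathbf P_iJ\le z_i\,\mathbf Q_0\big((1-\psi)\mathbf 1_{B^c}\big)\le\mathbf Q_i\big((1-\psi)\mathbf 1_{B^c}\big).$$
Adding the bound on $\mathbf P_iR_\psi$ from (11) gives $\mathbf P_i(1-\psi^*)\le1-\omega$.

In every case $\mathbf P_i\psi^*\ge\mathbf Q_i\psi$, and the required size of $n$ does not depend on $\psi$. The map takes nested families to nested families, so Theorem 1 gives $P^n\succeq Q^m$. ∎
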